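# A short proof of the O(n³L) bound for Ye's potential reduction algorithm

Claude

*Autonomous unpublished manuscript*

We give a short analysis of Ye's algorithm for linear programming, which reduces the potential function

$$\phi(x,s)=\rho\ln(x^{\mathrm T}s)-\sum_{j=1}^n\ln(x_js_j),\qquad \rho=n+\sqrt n .$$

One separable over-estimator of $\phi$ accounts for both the primal step and the dual step, so the centrality and the duality gap of the new point need not be estimated. We recover Ye's theorem with his parameters. For a constraint matrix of full row rank and an interior feasible start of potential at most $\mathrm O(\sqrt nL)$, the duality gap falls below $2^{-L}$ in $\mathrm O(\sqrt nL)$ iterations. With rank-one updating this takes $\mathrm O(n^3L)$ arithmetic operations, apart from optional line searches.

*Key words:* Linear programming, potential reduction, logarithmic barrier, rank-one updates.

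## 1. Introduction

Karmarkar [7] brought both potential functions and rank-one updating into the analysis of interior algorithms for linear programming (LP). Renegar [9] obtained an $\mathrm O(\sqrt nL)$ iteration bound by following the central path, and Gonzaga [5] and Vaidya [16] reduced the total work of path-following to $\mathrm O(n^3L)$ arithmetic operations. Ye [17] reached the same bounds by reducing the primal–dual potential function of Tanabe [12] and Todd and Ye [14]. His algorithm moves the primal variable when a projected gradient is long, and the dual variable when it is short.

Freund [3] analyzed closely related algorithms, Tone [15] carried Ye's approach over to the logarithmic barrier method, and Anstreicher and Bosch [1] combined rank-one updating with long steps. Kojima et al. [8] gave a different algorithm that moves both variables at once. Its analysis needs a separate lemma bounding a scaled gradient from below. Todd [13] surveys this literature.

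Most of the work in Ye's proof concerns the dual step. He shows by contradiction that the new point is interior, is nearly central, and has a smaller duality gap. He then estimates the centrality part and the gap part of $\phi$ separately. The shortest version that we know is the one in Goemans' notes [4], in the form given by Becker and Karrenbauer [2, Lemma 2]. It applies the arithmetic–geometric mean inequality at the old point, splits the gap term into two logarithms, and linearizes each. It then uses a Taylor bound and the Cauchy–Schwarz inequality, and finally bounds a fraction that depends on the dimension. The primal step has its own linearization.

In this paper, we show that the linearization already needed for the primal step also settles the dual step. It bounds the change in $\phi$ by the change in $\Psi(g)$, where

$$g_j=\frac{\rho\,x_js_j}{x^{\mathrm T}s}-1,\qquad \Psi(g)=\sum_{j=1}^n\bigl(g_j-\ln(1+g_j)\bigr),$$

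and the denominator $x^{\mathrm T}s$ is held at its old value. The vector $g$ has length at least $1$, because its entries sum to $\sqrt n$. The dual step replaces it by a vector of length less than $0.43$. Hence $\Psi$, and with it $\phi$, drops by a constant. The splitting of $\phi$, the two extra linearizations, the mean inequality and the dimension-dependent estimate all disappear.

The tools are known. The function $\Psi$ is the primal–dual logarithmic barrier used by Jansen et al. [6] and Roos et al. [10]. The inequalities of Lemma 1 are standard (see [10], and Saxena [11] for the upper bound). The primal estimate is essentially Ye's, and the count of rank-one updates follows [5, 7, 16]. Our contribution is the treatment of the dual step, which we have not seen elsewhere. We prove all of these ingredients below, including the count that [17] only cites, and obtain Theorems 1–3 of [17] under their original hypotheses.

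## 2. Potential function and linear programming

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and consider

$$\text{LP:}\quad \text{minimize } c^{\mathrm T}x\quad\text{subject to } Ax=b,\ x\ge0,$$

$$\text{LD:}\quad \text{maximize } b^{\mathrm T}y\quad\text{subject to } s=c-A^{\mathrm T}y\ge0 .$$

We call $(x,s)$ an *interior pair* if $Ax=b$, $x>0$ and $s=c-A^{\mathrm T}y>0$ for some $y$. Its duality gap is $c^{\mathrm T}x-b^{\mathrm T}y=x^{\mathrm T}s$. We write $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$ and $e=(1,\dots,1)^{\mathrm T}$, and $\|\cdot\|$ is the Euclidean norm. The number $L\ge1$ is arbitrary; in [17] it is the data length. Comparisons and square roots count as arithmetic operations.

For a scalar $t>-1$ and a vector $v>-e$, let

$$\psi(t)=t-\ln(1+t),\qquad \Psi(v)=\sum_{j=1}^n\psi(v_j).$$

**Lemma 1.** *If $\|v\|\le r<1$, then $\Psi(v)\le\psi(-r)$. If $v>-e$ and $\|v\|\ge1$, then $\Psi(v)\ge\psi(1)$.*

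**Proof.** Since $\psi'(t)=t/(1+t)$, we have $\psi(t)=t^2q(t)$, where

$$q(t)=\int_0^1\frac{u\,du}{1+ut}$$

is positive and decreasing. In the first case $v_j\ge-r$, so $\Psi(v)\le\|v\|^2q(-r)\le\psi(-r)$. In the second case $v_j\le\|v\|$, so $\Psi(v)\ge\|v\|^2q(\|v\|)=\psi(\|v\|)\ge\psi(1)$. □

For $x,s>0$ and $\rho>0$, put

$$\mu=\frac{x^{\mathrm T}s}{\rho},\qquad g=\frac{Xs}{\mu}-e. \tag{1}$$

The next lemma gives the over-estimator. It does not require the new point to be near the old one, which is why it applies to the dual step.

**Lemma 2.** *Let $x',s'>0$ and $g'=X's'/\mu-e$, with the $\mu$ of (1). Then*

$$\phi(x',s')-\phi(x,s)\le\Psi(g')-\Psi(g).$$

**Proof.** The left side equals

$$\rho\ln\frac{x'^{\mathrm T}s'}{x^{\mathrm T}s}-\sum_{j=1}^n\ln\frac{1+g'_j}{1+g_j}.$$

By $\ln t\le t-1$, the first term is at most $(x'^{\mathrm T}s'-x^{\mathrm T}s)/\mu=\sum_j(g'_j-g_j)$. □

## 3. The primal form

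We treat exact and approximate scaling together. Let $(x,s)$ be an interior pair, and let $D=\operatorname{diag}(d)$ satisfy

$$1/\kappa\le d_j/x_j\le\kappa\qquad(j=1,\dots,n) \tag{2}$$

for some $\kappa\ge1$. Put $W=DX^{-1}$. The dual candidate and its residual are

$$\hat y=(AD^2A^{\mathrm T})^{-1}AD^2(c-\mu X^{-1}e),\qquad \hat s=c-A^{\mathrm T}\hat y,\qquad p=\frac{X\hat s}{\mu}-e. \tag{3}$$

When $p\ne0$, the primal candidate with step size $\beta$ is

$$\hat x=X(e+h),\qquad h=-\beta\,\frac{W^2p}{\|Wp\|}. \tag{4}$$

These are the steps of [17, (8), (10), (11), (19), (20)] with $\underline z=b^{\mathrm T}y$.

By (3), $AXW^2p=AD^2(\hat s-\mu X^{-1}e)/\mu=0$. Also $g-p=XA^{\mathrm T}(\hat y-y)/\mu$. Therefore

$$AXh=0\qquad\text{and}\qquad g^{\mathrm T}h=p^{\mathrm T}h. \tag{5}$$

Ye chooses between the candidates by comparing $\|p\|$ with

$$\tau=\min\Bigl(\alpha\sqrt{n/(n+\alpha^2)},\,1-\alpha\Bigr),\qquad\alpha=0.43 .$$

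We use only that $0.395\le\tau\le0.43$, which holds for every $n\ge1$.

**Theorem 1.** *Let $(x,s)$ be an interior pair, let $\rho\ge n+\sqrt n$, and let $D$ satisfy (2), where*

$$(\kappa,\beta,\delta)=(1,\ 0.3,\ 0.06)\qquad\text{or}\qquad(\kappa,\beta,\delta)=(1.1,\ 0.25,\ 0.04).$$

(i) *If $\|p\|<\tau$, then $(x,\hat s)$ is an interior pair and $\phi(x,\hat s)<\phi(x,s)-0.17$.*

(ii) *If $\|p\|\ge\tau$, then $(\hat x,s)$ is an interior pair and $\phi(\hat x,s)<\phi(x,s)-\delta$.*

**Proof.** (i) Since $\|p\|<1$, we have $X\hat s=\mu(e+p)>0$. By the Cauchy–Schwarz inequality, $\|g\|\ge e^{\mathrm T}g/\sqrt n=(\rho-n)/\sqrt n\ge1$. Lemma 2 with $g'=p$, followed by Lemma 1, gives

$$\phi(x,\hat s)-\phi(x,s)\le\Psi(p)-\Psi(g)\le\psi(-0.43)-\psi(1)<0.133-0.306<-0.17 .$$

(ii) Since $\|h\|\le\kappa\beta<1$ and $AXh=0$, the pair $(\hat x,s)$ is interior. Here $1+g'_j=(1+g_j)(1+h_j)$, so $\Psi(g')-\Psi(g)=g^{\mathrm T}h+\Psi(h)$. By (4) and (5), $g^{\mathrm T}h=-\beta\|Wp\|\le-\beta\tau/\kappa$. The same two lemmas give

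$$\phi(\hat x,s)-\phi(x,s)\le g^{\mathrm T}h+\Psi(h)\le-0.395\,\beta/\kappa+\psi(-\kappa\beta).$$

The right side is less than $-0.118+0.057<-0.06$ for the first choice of parameters, and less than $-0.089+0.047<-0.04$ for the second. □

The first choice gives Theorem 1 of [17], with $0.06$ in place of $0.05$. The corresponding algorithm is as follows.

**Primal Algorithm.** Start from an interior pair $(x,s)=(x^0,s^0)$, with $\beta=0.3$. While $x^{\mathrm T}s\ge2^{-L}$:

1. Set $D=X$.
2. Compute $\hat s$ and $p$ from (1) and (3).
3. If $\|p\|<\tau$, replace $s$ by $\hat s$. Otherwise replace $x$ by the $\hat x$ of (4).
4. Optionally, move to any interior pair whose potential is no larger.

Step 4 covers Ye's line searches, since each of them minimizes $\phi$ over a set containing the point of Step 3. As in [17], the operation counts leave out the cost of these searches. They cover all the work if Step 4 is skipped or limited to $\mathrm O(n^2)$ operations.

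**Theorem 2.** *Suppose that $\rho=n+\sqrt n$ and that the interior pair $(x^0,s^0)$ has potential at most $\mathrm O(\sqrt nL)$. Then the primal algorithm reaches $x^{\mathrm T}s<2^{-L}$ within $\mathrm O(\sqrt nL)$ iterations, each costing $\mathrm O(n^3)$ arithmetic operations.*

**Proof.** Since $x_js_j\le x^{\mathrm T}s$, we have $\phi(x,s)\ge\sqrt n\ln(x^{\mathrm T}s)$. If the algorithm has not stopped at the $k$th iterate $(x^k,s^k)$, then Theorem 1 gives

$$-\sqrt n\,L\le\phi(x^k,s^k)\le\phi(x^0,s^0)-k\delta. \tag{6}$$

Hence $k=\mathrm O(\sqrt nL)$. Since $m\le n$, evaluating (3) and (4) takes $\mathrm O(n^3)$ operations. □

## 4. The dual form

Lemma 2 is symmetric in $x$ and $s$, so the dual form needs no new estimate. Its candidates [17, (15)–(17)] can be written with $u=(AS^{-2}A^{\mathrm T})^{-1}(b-\mu AS^{-1}e)$ as

$$\hat x=\mu S^{-1}e+S^{-2}A^{\mathrm T}u,\qquad p=\frac{S\hat x}{\mu}-e,\qquad \hat s=S(e+h),\qquad h=-0.3\,\frac{p}{\|p\|}.$$

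(This $p$ is the negative of Ye's.) The dual algorithm replaces $x$ by $\hat x$ if $\|p\|<\tau$, and $s$ by $\hat s$ otherwise. Step 4 is again allowed.

**Corollary 1.** *Under the hypotheses of Theorem 2, each iteration of the dual algorithm keeps the pair interior, reduces $\phi$ by more than $0.06$, and costs $\mathrm O(n^3)$ arithmetic operations. The algorithm reaches $x^{\mathrm T}s<2^{-L}$ within $\mathrm O(\sqrt nL)$ iterations.*

**Proof.** We have $A\hat x=b$ and $Sp=A^{\mathrm T}u/\mu$. Thus $Sh$ lies in the range of $A^{\mathrm T}$, and $(g-p)^{\mathrm T}h=(x-\hat x)^{\mathrm T}Sh/\mu=0$. With these facts in place of (5), the proofs of Theorems 1 and 2 apply with $W=I$ and with $x$ and $s$ exchanged. □

## 5. Further complexity analysis

To save a factor of $\sqrt n$ in the work, an entry of $D$ is changed only when it violates (2).

**Modified Primal Algorithm.** Run the primal algorithm with $\beta=0.25$ and initially $D=X^0$. Allow Step 4 only after a dual step, and only to change $s$. Replace Step 1 by:

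1′. For every $j$ with $d_j/x_j\notin[1/1.1,\ 1.1]$, reset $d_j=x_j$.

**Theorem 3.** *Suppose that $\rho=n+\sqrt n$ and that the interior pair $(x^0,s^0)$ has potential at most $\mathrm O(\sqrt nL)$. Then the modified primal algorithm reaches $x^{\mathrm T}s<2^{-L}$ within $\mathrm O(\sqrt nL)$ iterations and $\mathrm O(n^3L)$ arithmetic operations in all.*

**Proof.** Step 1′ ensures (2) with $\kappa=1.1$. Thus (6) holds with $\delta=0.04$, and the number of iterations is $K=\mathrm O(\sqrt nL)$.

Next we bound the number $R$ of resets. The vector $x$ changes only in a primal step, where $\|h\|\le0.275$. Such a step moves $(\ln x_1,\dots,\ln x_n)$ through the $\ell_1$ distance

$$\sum_{j=1}^n|\ln(1+h_j)|\le\sum_{j=1}^n\frac{|h_j|}{0.725}\le\frac{0.275}{0.725}\sqrt n<0.38\sqrt n .$$

A reset of $d_j$ requires $\ln x_j$ to have moved by more than $\ln1.1>0.095$ since $d_j$ was last set. Hence $0.095R\le0.38\sqrt n\,K$, that is, $R\le4\sqrt n\,K=\mathrm O(nL)$.

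Finally, we maintain the inverse of $M=AD^2A^{\mathrm T}$, computed at the start in $\mathrm O(n^3)$ operations. A reset adds $\gamma aa^{\mathrm T}$ to $M$, where $a$ is the $j$th column of $A$ and $\gamma$ is the change in $d_j^2$. The Sherman–Morrison identity

$$(M+\gamma aa^{\mathrm T})^{-1}=M^{-1}-\frac{\gamma\,(M^{-1}a)(M^{-1}a)^{\mathrm T}}{1+\gamma\,a^{\mathrm T}M^{-1}a}$$

updates the inverse in $\mathrm O(n^2)$ operations. Its denominator equals $\det(M+\gamma aa^{\mathrm T})/\det M$, which is positive because both matrices are positive definite. Given $M^{-1}$, evaluating (3) and (4) takes $\mathrm O(n^2)$ operations. The total is therefore

$$\mathrm O\bigl(n^3+(K+R)n^2\bigr)=\mathrm O(n^3L).\qquad\square$$

## 6. Concluding remarks

Both steps of Ye's algorithm decrease the same function $\Psi(Xs/\mu-e)$, with $\mu$ held fixed during the step. The choice $\rho=n+\sqrt n$ enters Theorem 1 only through $\|g\|\ge1$. This is why the constants there hold for every larger $\rho$ as well.

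The estimate for the dual step does not use the formula for $\hat y$. It holds for any $\hat s=c-A^{\mathrm T}\hat y$ with $\|X\hat s/\mu-e\|\le0.43$. The least-squares solution (3) serves only to ensure that, when its residual is too long for a dual step, the residual supplies a feasible primal descent direction.

## References

[1] K.M. Anstreicher and R.A. Bosch, "Long steps in an O(n³L) algorithm for linear programming," *Mathematical Programming* 54 (1992) 251–265.

[2] R. Becker and A. Karrenbauer, "A combinatorial $\tilde{\mathrm O}(m^{3/2})$-time algorithm for the min-cost flow problem," arXiv:1312.3905 (2013).

[3] R.M. Freund, "Polynomial-time algorithms for linear programming based only on primal scaling and projected gradients of a potential function," *Mathematical Programming* 51 (1991) 203–222.

[4] M.X. Goemans, "Linear programming," lecture notes for Advanced Algorithms, MIT (Cambridge, MA, 1994).

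[5] C.C. Gonzaga, "An algorithm for solving linear programming problems in O(n³L) operations," in: N. Megiddo, ed., *Progress in Mathematical Programming* (Springer, New York, 1988) pp. 1–28.

[6] B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial, "Primal-dual algorithms for linear programming based on the logarithmic barrier method," *Journal of Optimization Theory and Applications* 83 (1994) 1–26.

[7] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica* 4 (1984) 373–395.

[8] M. Kojima, S. Mizuno and A. Yoshise, "An $\mathrm O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems," *Mathematical Programming* 50 (1991) 331–342.

[9] J. Renegar, "A polynomial-time algorithm, based on Newton's method, for linear programming," *Mathematical Programming* 40 (1988) 59–93.

[10] C. Roos, T. Terlaky and J.-Ph. Vial, *Interior Point Methods for Linear Optimization*, revised edition (Springer, New York, 2005).

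[11] S. Saxena, "A simple introduction to Karmarkar's algorithm for linear programming," arXiv:1712.08328 (2017).

[12] K. Tanabe, "Centered Newton method for mathematical programming," in: *System Modelling and Optimization*, Lecture Notes in Control and Information Sciences No. 113 (Springer, Berlin, 1988) pp. 197–206.

[13] M.J. Todd, "Potential-reduction methods in mathematical programming," *Mathematical Programming* 76 (1997) 3–45.

[14] M.J. Todd and Y. Ye, "A centered projective algorithm for linear programming," *Mathematics of Operations Research* 15 (1990) 508–529.

[15] K. Tone, "An $\mathrm O(\sqrt nL)$ iteration large-step logarithmic barrier function algorithm for linear programming," Report 89-B-5, Saitama University (Urawa, Japan, 1989).

[16] P.M. Vaidya, "An algorithm for linear programming which requires $\mathrm O(((m+n)n^2+(m+n)^{1.5}n)L)$ arithmetic operations," *Mathematical Programming* 47 (1990) 175–201.

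[17] Y. Ye, "An O(n³L) potential reduction algorithm for linear programming," *Mathematical Programming* 50 (1991) 239–258.
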